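# Globally Optimal Sample-wise Stochastic Control under a Legendre–Clebsch Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic optimal control (SOC) with deterministic, unconstrained controls. For a strongly convex cost $J$, Sun and Bao proved that batch sample-wise gradient descent with $K$ iterations and $N$ time steps has mean square error $O(1/K+1/N^2)$. Accuracy $\varepsilon$ then takes $O(\varepsilon^{-3})$ sample paths and $O(\varepsilon^{-4})$ operations. We remove the convexity of $J$ and lower both costs.

We assume that the coefficients are Lipschitz in time and smooth in the state and control, with growth bounds on all derivatives. We also assume that $J$ is coercive and that the averaged Hamiltonian is uniformly convex in the control value. These last two conditions follow from strong convexity, but allow $J$ to have disconnected sublevel sets. The diffusion may depend on the state and the control, and may be degenerate.

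Our algorithm uses $O(\varepsilon^{-2})$ Euler paths and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ operations. At its output, both the gradient and the gap to the *global* infimum are $O(\varepsilon)$ in root mean square. If $J$ grows quadratically away from its global minimizers, the distance to them is also $O(\varepsilon)$. For this last bound the number of paths is of optimal order when the initial law can only be sampled. The exponents do not depend on the problem, but the constants can be very large.

## 1 Introduction

The stochastic maximum principle (SMP) expresses the gradient of a control cost through a backward stochastic differential equation (BSDE). Gong et al. [8] obtained a first order method for deterministic controls by solving this BSDE at each iteration. Archibald et al. [2] replaced the BSDE solver by a backward sweep along one simulated path, with $Z_n=Y_{n+1}\Delta W_n/h$. For a strongly convex cost they proved the mean square error $O(N/K+1/N)$. Sun and Bao [19, Theorem 4.10] used $N$ paths per iteration and a higher order forward scheme to obtain

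$$\mathbb E\|u^{K+1}-u^*\|^2\le C\,(1/K+1/N^2).\tag{1.1}$$

Sheng et al. [18] later proved the bound $O(N/K+1/N^2)$ with one path per iteration. With either result, a root mean square error $1/N$ costs $N^3$ paths and $N^4$ operations. Both use a state-independent diffusion and a strongly monotone gradient.

Less is known without convexity. The nonconvex theorem in [2] concerns a fixed time grid and does not give global optimality. Ji and Liu [12] prove, for adapted controls, that a successive approximation method asymptotically satisfies the necessary condition of the SMP. Melnikov and Milz [15] give sampling rates for nonconvex control of uncertain dynamical systems, but a sampled nonconvex problem still has to be solved. Houska and Chachuat [11] search globally in a Hilbert space, with general run-time bounds that are superpolynomial in the inverse accuracy. We know of no earlier polynomial bound for reaching the global optimum in the class treated here.

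Our main results hold under the regularity, coercivity and Legendre–Clebsch conditions of Assumptions 1–3.

1. With $O(N^2)$ Euler paths and $O(N^2\log^2N)$ operations we compute a control $\hat u$ such that
$$J(\hat u)\le J(v)+\delta\|\hat u-v\|_{L^1}+\delta^2\quad\text{for all }v\in L^2,\qquad \mathbb E\delta^2\le C/N^2$$
(Theorem 4.8). This is an inequality of Ekeland's type [6]. It needs neither convexity of $J$ nor uniqueness of the minimizer.
2. The inequality bounds the gradient and the global optimality gap. Under quadratic growth it gives (1.1) for the distance to the set of global minimizers, with $K$ paths *in total* instead of $KN$ (Corollary 4.9 and the remark after it). Strongly convex costs are a special case.
3. Both terms in this bound are optimal for methods that sample the initial law and return a step function on the $N$-step grid (Proposition 5.1).

The key step is to fix the averages of the control on $r$ time blocks, where $r$ does not depend on the accuracy. We show that the remaining problem has a unique stationary point, which attracts gradient descent and depends smoothly on the averages, uniformly in $N$. The global search then takes place in a fixed dimension.

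Several ingredients are borrowed. Reduction to finitely many variables is the Lyapunov–Schmidt idea, in the variational form used by Amann [1]. Vavasis [21] exploited a fixed number of nonconvex directions in quadratic programming. Our estimator of $Z$ uses Gaussian integration by parts, as in [17]. Multilevel sampling in a parameter and in time comes from [10] and [7], and their combination is a multi-index estimator in the sense of [9]. Multilevel gradient methods for strongly convex control of partial differential equations appear in [4, 14].

Section 2 recalls the problem and the SMP. Section 3 gives the algorithm, and Section 4 proves convergence. Section 5 contains examples and the lower bound, and Section 6 discusses limitations. The regularity estimates are proved in the Appendix.

## 2 The SOC problem and the SMP

Let $W$ be an $m$-dimensional Brownian motion. Let $X_0\in\mathbb R^d$ be independent of $W$ with all moments finite; it may be constant. We rescale the horizon to $1$. For $u\in\mathcal U=L^2(0,1;\mathbb R^k)$, put

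$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad J(u)=\mathbb E\Big[\int_0^1f(t,X_t,u_t)\,dt+g(X_1)\Big].$$

The letter $a$ denotes a control value. The $L^1$, $L^2$ and $L^\infty$ norms in time are $\|\cdot\|_1\le\|\cdot\|\le\|\cdot\|_\infty$. We write $[\xi]_p=(\mathbb E|\xi|^p)^{1/p}$, with $|\xi|$ replaced by $\|\xi\|$ for a random element of $\mathcal U$. A *step control* is constant on each of finitely many intervals partitioning $[0,1]$.

**Assumption 1.** The functions $b,\sigma,f,g$ are $C^\infty$ in $(x,a)$ and satisfy the following bounds, in which $C$ may depend on the order of the derivative.

(i) If $\varphi$ is one of these functions or one of their $(x,a)$-derivatives, then for $t\ne t'$,
$$|\varphi(t,x,a)|+\frac{|\varphi(t,x,a)-\varphi(t',x,a)|}{|t-t'|}\le C(1+|x|+|a|)^C.$$

(ii) For $|\alpha|\ge1$ and $|\beta|\ge0$,
$$|b(t,0,a)|+|\sigma(t,0,a)|+|\partial_x^\alpha b|+|\partial_x^\alpha\sigma|\le C(1+|a|),\qquad |\partial_x^\beta f|\le C(1+|a|^2)(1+|x|)^C.$$

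The data in [19] are also smooth, but bounds are listed there only for derivatives of low order. In that respect Assumption 1 is stronger. It permits unbounded first derivatives, as in $b=xa$.

### 2.1 The maximum principle and the averaged Hamiltonian

For a step control $u$, let $V^u_t(x)$ be the expected cost on $[t,1]$ when the state starts from $x$. Define

$$\mathcal L_t^a\psi=b(t,\cdot,a)\cdot\nabla\psi+\tfrac12\sigma\sigma^\top(t,\cdot,a):\nabla^2\psi,\qquad H_t(u;a)=\mathbb E\big[\big(f(t,\cdot,a)+\mathcal L^a_tV^u_t\big)(X^u_t)\big].$$

Like the Hamiltonian in Peng's maximum principle [16], $H$ includes the second order effect of changing the diffusion. The adjoint processes are $Y_t=\nabla V_t^u(X_t)$ and $Z_t=\nabla^2V_t^u(X_t)\sigma$. The gradient formula of the SMP, which also follows from Proposition 4.1(i), reads

$$J'(u)_t=\nabla_aH_t(u;u_t)=\mathbb E[f_a+b_a^\top Y_t+\sigma_a:Z_t].\tag{2.1}$$

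## 3 The algorithm

The parameters $R>0$, $r\in\mathbb N$, $\eta>0$ and $q\in(0,1)$ are fixed in Section 4, independently of $N$. An *operation* is a real arithmetic operation or comparison, an evaluation of a coefficient or of a derivative of order at most two, or a draw of $X_0$ or of a Gaussian variable.

**Sample-wise gradient.** Let $h=1/N$ and $t_n=nh$. Let $\mathcal U^N$ consist of the controls equal to a constant $u_n$ on each $[t_n,t_{n+1})$. The projection $\Pi_N$ onto $\mathcal U^N$ takes cell averages. For $u\in\mathcal U^N$, define the Euler scheme and its pathwise cost-to-go by

$$F_n(x)=x+hb(t_n,x,u_n)+\sigma(t_n,x,u_n)\Delta W_n,\qquad X_{n+1}=F_n(X_n),$$
$$S_N=g,\qquad S_n=hf(t_n,\cdot,u_n)+S_{n+1}\circ F_n.$$

Set $j_N(u)=S_0(X_0)$ and $J_N=\mathbb Ej_N$. Starting from $\nabla g(X_N)$ and $\nabla^2g(X_N)$, one backward sweep computes $Y_n=\nabla S_n(X_n)$ and $\Gamma_n=\nabla^2S_n(X_n)$:

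$$Y_n=hf_x+DF_n^\top Y_{n+1},\qquad \Gamma_n=hf_{xx}+DF_n^\top\Gamma_{n+1}DF_n+\sum_iY^i_{n+1}\nabla^2F_n^i.$$

With all coefficients evaluated at $(t_n,X_n,u_n)$, the sample gradient $G_N(u)\in\mathcal U^N$ is

$$G_N(u)_n=f_a+b_a^\top Y_{n+1}+\sigma_a:Z_n,\qquad Z_n=\Gamma_{n+1}\sigma.\tag{3.1}$$

**Multilevel batches.** Let $N=r2^P$ and $N_\nu=r2^\nu$. For $\Psi\in\{j,G\}$ and $0\le\nu\le P$, put

$$\Delta_\nu\Psi(u)=\Psi_{N_\nu}(\Pi_{N_\nu}u)-\Psi_{N_{\nu-1}}(\Pi_{N_{\nu-1}}u).$$

Both terms use the same sample $\omega=(X_0,W)$, and the second is omitted when $\nu=0$. With independent samples $\omega_{\nu,i}$, define

$$\overline\Psi^B(u)=\sum_{\nu=0}^P\frac1{M_\nu}\sum_{i=1}^{M_\nu}\Delta_\nu\Psi(u;\omega_{\nu,i}),\qquad M_\nu=\big\lceil B2^{-\nu}\min\{(\nu+1)^2,P+1\}\big\rceil.\tag{3.2}$$

For $B\ge N$, this takes $O(B)$ Euler paths and $O(B\log^2N)$ operations.

**Descent with fixed block averages.** Call the intervals $[i/r,(i+1)/r)$ *blocks*, and write $\Pi=\Pi_r$. Let $\Theta$ be the set of $\theta\in\mathcal U^r$ with values in $[-R,R]^k$. It is a cube of dimension $D=rk$. Put

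$$\mathcal B=\{u\in\mathcal U^N:u_n\in[-R-1,R+1]^k\text{ for all }n\},\qquad \mathcal F_\theta=\{u\in\mathcal B:\Pi u=\theta\}.$$

The metric projection $\mathcal P_\theta$ onto $\mathcal F_\theta$ splits into $D$ projections onto a box with one linear equality constraint. Each is computable in linear time [5].

For $N^{3/2}\le B\le N^2$, the routine $\mathrm{SGD}(\theta,B)$ starts from $u^0=\theta$. It performs $i_*=\lceil\log N/\log(1/q)\rceil$ steps

$$u^{i+1}=\mathcal P_\theta\big(u^i-\eta\,\overline G^{B_i}(u^i)\big),\qquad B_i=\max\{N^{3/2},Bq^{i_*-1-i}\},\tag{3.3}$$

with fresh samples at each step, and returns $u^{i_*}$.

**Interpolation.** Let $s=8(D+1)$ and $L=\lceil s^{-1}\log_2N\rceil$, so that

$$2^{-Ls}\le1/N,\qquad 2^{L(D+1)}\le CN^{1/8}.\tag{3.4}$$

Divide $\Theta$ into $2^{lD}$ equal cubes. Let $I_l$ be continuous piecewise Lagrange interpolation on these cubes, of degree $s$ in each coordinate, with equispaced nodes. Set $I_{-1}=0$. The node sets $\mathcal N_l$ are nested and have $(s2^l+1)^D$ points. With Lipschitz constants taken for $\|\cdot\|_1$, the usual stability and error bounds are

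$$\|I_l\psi\|_{C^0}+2^{-l}\operatorname{Lip}(I_l\psi)\le C\max_{\mathcal N_l}|\psi|,\tag{3.5}$$
$$\|\psi-I_l\psi\|_{C^0}+2^{-l}\operatorname{Lip}(\psi-I_l\psi)\le C2^{-l(s+1)}\|\psi\|_{C^{s+1}}.\tag{3.6}$$

**Algorithm 1.**

1. For each $\theta\in\mathcal N_L$, compute $\tilde u^\theta=\mathrm{SGD}(\theta,N^{3/2})$.
2. For $l=0,\dots,L$, set $K_l=N^22^{-l(D+1)}$ and draw fresh samples. Using these *same* samples at every $\theta\in\mathcal N_l$, compute $\psi_l(\theta)=\overline j^{K_l}(\tilde u^\theta)$. Form
$$\hat\phi=\sum_{l=0}^L(I_l-I_{l-1})\psi_l.$$
3. Find $\hat\theta\in\Theta$ within $\|\cdot\|_1$-distance $N^{-2}$ of a global minimizer of $\hat\phi$.
4. Return $\hat u=\mathrm{SGD}(\hat\theta,N^2)$.

Step 3 is carried out as follows. The assertion that the minimum of one polynomial on a box is at most that of another on a second box is a first order formula over the reals. For fixed $D$ and $s$, the Tarski–Seidenberg theorem [3] makes it equivalent to a fixed Boolean combination of polynomial inequalities in the coefficients and corners. It can therefore be decided in $O(1)$ operations. With $2^{LD}$ such comparisons we find a cube containing a global minimizer. Another $O(\log N)$ comparisons locate one by bisection.

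## 4 Proof of convergence

**Assumption 2 (coercivity).** There is $R_0$ such that $J(u)\ge J(0)+1$ whenever $\|u\|\ge R_0$.

**Assumption 3 (Legendre–Clebsch condition).** There is $\lambda>0$ such that $\nabla_a^2H_t(u;a)\succeq\lambda I$ for all step controls $u$ and all $t,a$.

Assumption 3 concerns changes of the control at a single instant. It places no sign condition on the interaction between different times.

We also need a discrete Hamiltonian. Put $V^{N,u}_n=\mathbb ES_n$ and

$$\mathcal L_n^{N,a}\psi(x)=h^{-1}\big(\mathbb E\psi(x+hb(t_n,x,a)+\sigma(t_n,x,a)\Delta W_n)-\psi(x)\big),$$
$$H^N_n(u;a)=\mathbb E\big[\big(f(t_n,\cdot,a)+\mathcal L_n^{N,a}V^{N,u}_{n+1}\big)(X_n)\big],\qquad \Phi_n=\nabla_aH^N_n.$$

Neither $X_n$ nor $V_{n+1}^{N,u}$ depends on $u_n$. Replacing $u_n$ by $a$ thus changes $J_N$ by exactly $h(H^N_n(u;a)-H^N_n(u;u_n))$. The $L^2$ gradient of $J_N$ is therefore $J_N'(u)_n=\Phi_n(u;u_n)$.

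The next two propositions use only Assumption 1 and are proved in the Appendix. Their constants do not depend on $N$.

**Proposition 4.1.** *Fix $\varrho>0$. Let $u,v$ be step controls with $\|u\|_\infty,\|v\|_\infty\le\varrho$, and let $|a|\le\varrho$ and $0\le i\le2$.*

(i) $\big|J(v)-J(u)-\int_0^1(H_t(u;v_t)-H_t(u;u_t))\,dt\big|\le C\|v-u\|_1^2$.

(ii) *$\partial_a^iH_t(u;a)$ is bounded by $C$ and is $C$-Lipschitz in $t$.*

(iii) *If $u\in\mathcal U^N$ and $t\in[t_n,t_{n+1}]$, then $|\partial_a^i(H^N_n(u;a)-H_t(u;a))|\le Ch$.*

(iv) *If $u,v\in\mathcal U^N$ and $E_n(a)=\Phi_n(u;a)-\Phi_n(v;a)$, then*
$$|E_n|+|\partial_aE_n|\le C\|u-v\|_1,$$
$$|E_{n+1}-E_n|\le Ch\big(\|u-v\|_1+|u_n-v_n|+|u_{n+1}-v_{n+1}|\big).$$

(v) *The bound $|J(u)|+|\nabla_aH_t(u;0)|\le C$ holds under the weaker condition $\|u\|\le\varrho$. Moreover, $J$ is continuous on $\mathcal U$.*

**Proposition 4.2.** *Let $u(z)\in\mathcal U^N$ depend smoothly on a parameter $z$ in a cube, with $\|\partial_z^\alpha u\|_\infty\le c_\alpha$ for all $\alpha$. Let $2\le p<\infty$. The constants below may depend on $\alpha$, $p$ and the sequence $(c_\alpha)$.*

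(a) $[\partial_z^\alpha j_N(u)]_p+\max_n[\partial_z^\alpha G_N(u)_n]_p\le C$.

(b) *Let $v(z)\in\mathcal U^{N'}$ be another such family, with $N'\in\{N,N/2\}$ and $\|\partial_z^\alpha(u-v)\|\le c_\alpha\epsilon$ for all $\alpha$. If $N'\ne N$, suppose also that $\epsilon\ge N^{-1/2}$. Then, for the same sample $\omega$,*
$$[\partial_z^\alpha(j_N(u)-j_{N'}(v))]_p+[G_N(u)-G_{N'}(v)]_p\le C\epsilon.$$

**Remark.** Under Assumption 1, $\lambda$-strong convexity of $J$ implies Assumptions 2 and 3. Coercivity follows from
$$J(u)\ge J(0)-\|J'(0)\|\|u\|+\tfrac\lambda2\|u\|^2.$$
For Assumption 3, let $u^a$ equal $a$ on $[t,t+\epsilon)$ and $u$ elsewhere. The function $a\mapsto\epsilon^{-1}(J(u^a)-J(u^0))$ is $\lambda$-strongly convex. By Proposition 4.1(i) and (ii), it converges to $H_t(u;a)-H_t(u;0)$ as $\epsilon\to0$.

**Proposition 4.3.** *We have $\mathbb EG_N(u)=J_N'(u)$. Consequently $\overline G^B(u)$ and $\overline j^B(u)$ are unbiased for $J_N'(u)$ and $J_N(u)$.*

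*Proof.* The chain rule gives
$$h^{-1}\partial_{u_n}j_N=f_a+b_a^\top Y_{n+1}+\sigma_a:(Y_{n+1}\Delta W_n^\top/h).$$
Condition on everything except $\Delta W_n$. Since $Y_{n+1}=\nabla S_{n+1}(X_n+hb+\sigma\Delta W_n)$, Gaussian integration by parts shows that $Y_{n+1}\Delta W_n^\top/h$ and $\Gamma_{n+1}\sigma$ have the same conditional mean. This proves the first claim. The second follows by telescoping. ∎

**Choice of parameters.** Let $C_0$ be the constant in Proposition 4.1(v) for $\varrho=R_0$, and set $R=(C_0+1)/\lambda$. By Assumption 3 and Proposition 4.1, there is $C_1\ge\lambda$ with the following property. For every $N$, all $u,v\in\mathcal B$ and all $a\in[-R-1,R+1]^k$, part (iv) holds with $C=C_1$, and

$$(\lambda-C_1h)I\preceq\partial_a\Phi_n(u;a)\preceq C_1I,\qquad |\Phi_{n+1}(u;a)-\Phi_n(u;a)|\le C_1h.\tag{4.1}$$

The blocks play no part in the definition of $C_1$. We now set

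$$\kappa=C_1/\lambda,\qquad r=\lceil4\kappa(3+2\kappa)\rceil,\qquad \eta=\frac{\lambda}{16C_1^2},\qquad q=1-\frac{\lambda\eta}{16}.$$

Since $N\ge r$, we have $\partial_a\Phi_n\succeq\frac\lambda2I$. Also, $J_N'$ is $2C_1$-Lipschitz on $\mathcal B$. From now on, $C$ may depend on the dimensions, the constants in the assumptions and the moments of $X_0$, but not on $N$ or $\theta$.

### 4.1 Reduction to finitely many variables

Define $\phi(\theta)=\min_{\mathcal F_\theta}J_N$ for $\theta\in\Theta$.

**Lemma 4.4.** *The minimum is attained at a unique point $u^\theta$. It is interior to $\mathcal B$ and is the only solution of $(I-\Pi)J_N'(u)=0$ in $\mathcal F_\theta$. If $t_n,t_{n'}$ lie in the same block, then*

$$|u^\theta_n-u^\theta_{n'}|\le2\kappa|t_n-t_{n'}|.\tag{4.2}$$

*For every $u\in\mathcal F_\theta$,*

$$\langle J_N'(u)-J_N'(u^\theta),u-u^\theta\rangle\ge\tfrac\lambda4\|u-u^\theta\|^2,\tag{4.3}$$
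$$0\le J_N(u)-\phi(\theta)\le C_1\|u-u^\theta\|^2.\tag{4.4}$$

*Proof.* Let $\bar u$ be any minimizer on the compact convex set $\mathcal F_\theta$. Exchanging two values $\bar u_n,\bar u_{n'}$ within a block gives another point of $\mathcal F_\theta$. With $y=\bar u_n-\bar u_{n'}$, first order optimality therefore gives
$$\Phi_n(\bar u;\bar u_n)\cdot y\le\Phi_{n'}(\bar u;\bar u_{n'})\cdot y.$$
Together with (4.1), this yields

$$\begin{aligned}\tfrac\lambda2|y|^2&\le\big(\Phi_n(\bar u;\bar u_n)-\Phi_n(\bar u;\bar u_{n'})\big)\cdot y\\&\le\big(\Phi_{n'}(\bar u;\bar u_{n'})-\Phi_n(\bar u;\bar u_{n'})\big)\cdot y\le C_1|t_n-t_{n'}||y|.\end{aligned}$$

This proves (4.2). Hence $\|\bar u-\theta\|_\infty\le2\kappa/r<1$, so $\bar u$ is interior to $\mathcal B$ and $(I-\Pi)J_N'(\bar u)=0$. The Lipschitz bound on $J_N'$ now gives (4.4).

Let $u\in\mathcal F_\theta$ and $w=u-\bar u$. Put $E_n(a)=\Phi_n(u;a)-\Phi_n(\bar u;a)$ and $e_n=E_n(\bar u_n)$. Then

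$$J_N'(u)_n-J_N'(\bar u)_n=\big(\Phi_n(u;u_n)-\Phi_n(u;\bar u_n)\big)+e_n.$$

The first term contributes at least $\frac\lambda2\|w\|^2$ to the left side of (4.3). The second is evaluated at the regular control $\bar u$, so it varies little on a block even when $u$ is rough. Indeed, for $t_n,t_{n'}$ in a block $\mathcal I$, Proposition 4.1(iv) and (4.2) give

$$\begin{aligned}|e_{n'}-e_n|&\le|E_{n'}(\bar u_{n'})-E_n(\bar u_{n'})|+|E_n(\bar u_{n'})-E_n(\bar u_n)|\\&\le C_1\Big(\frac{\|w\|_1}r+2\int_{\mathcal I}|w|\Big)+\frac{2\kappa C_1}r\|w\|_1.\end{aligned}$$

Since $w$ has mean zero on every block,

$$|\langle e,w\rangle|\le\frac{C_1(1+2\kappa)}r\|w\|_1^2+2C_1\sum_{\mathcal I}\Big(\int_{\mathcal I}|w|\Big)^2\le\frac{C_1(3+2\kappa)}r\|w\|^2\le\frac\lambda4\|w\|^2.$$

This proves (4.3). If also $(I-\Pi)J_N'(u)=0$, the left side of (4.3) vanishes, and $u=\bar u$. Both uniqueness claims follow. ∎

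**Lemma 4.5.** *The map $\theta\mapsto u^\theta$ is smooth, and $\|\partial_\theta^\alpha u^\theta\|_\infty\le C_\alpha$ for all $\alpha$. Moreover, $\|\phi\|_{C^{s+1}}\le C$, and for $0\le\nu\le P$,*

$$\Big[\|\theta\mapsto\Delta_\nu j(u^\theta)\|_{C^{s+1}}\Big]_4+\sup_\theta[\Delta_\nu G(u^\theta)]_4\le C2^{-\nu/2}.\tag{4.5}$$

*Proof.* By (4.1) and Proposition 4.1(iv), the Hessian $\mathcal A=J_N''(u^\theta)$ has the form
$$(\mathcal Av)_n=\Lambda_nv_n+(\mathcal Rv)_n,\qquad \tfrac\lambda2I\preceq\Lambda_n\preceq C_1I,\qquad \|\mathcal Rv\|_\infty\le C_1\|v\|_1.$$
Letting $u\to u^\theta$ in (4.3) gives $\langle\mathcal Aw,w\rangle\ge\frac\lambda4\|w\|^2$ on $\ker\Pi$. Thus, for $y\in\mathcal U^N$ and $c\in\mathcal U^r$, the system

$$(I-\Pi)(\mathcal Av-y)=0,\qquad \Pi v=c\tag{4.6}$$

has a unique solution. Testing with $v-c$ gives $\|v\|\le C(\|y\|+\|c\|)$. The function $\mathcal Av-y$ is constant on blocks, so $\|\mathcal Av-y\|_\infty\le\sqrt r\|\mathcal Av-y\|$. Writing $\Lambda v=(\mathcal Av-y)+y-\mathcal Rv$, we obtain

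$$\|v\|_\infty\le C(\|y\|_\infty+\|c\|_\infty).\tag{4.7}$$

The implicit function theorem applies to the equations $(I-\Pi)J_N'(u)=0$, $\Pi u=\theta$. By Lemma 4.4, its local solution is $u^\theta$, which is therefore smooth.

Apply Propositions 4.2(a) and 4.3 to the families $u+\sum_i z_iv_i$. This gives
$$\|(J_N')^{(i)}(u)[v_1,\dots,v_i]\|_\infty\le C\|v_1\|_\infty\cdots\|v_i\|_\infty\qquad(u\in\mathcal B),$$
with $C$ depending on $i$. The derivative $v=\partial^\alpha u^\theta$ solves (4.6) with $c=\partial^\alpha\theta$, where $-y$ is a sum of these multilinear expressions in derivatives of lower order. Induction and (4.7) give $\|\partial^\alpha u^\theta\|_\infty\le C_\alpha$. The bound on $\phi=\mathbb Ej_N(u^\theta)$ follows from Proposition 4.2(a).

For $\nu\ge1$, put $w^\theta=(\Pi_{N_\nu}-\Pi_{N_{\nu-1}})u^\theta$. By (4.2), $\|w^\theta\|_\infty\le C2^{-\nu}$. At each time, apply the interpolation inequality $\|\psi\|_{C^i}\le C\|\psi\|_{C^0}^{1/2}\|\psi\|_{C^{2i}}^{1/2}$ on $\Theta$. It gives $\|\partial^\alpha w^\theta\|_\infty\le C_\alpha2^{-\nu/2}$ for all $\alpha$.

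Proposition 4.2(b), or part (a) when $\nu=0$, now bounds $[\Delta_\nu G(u^\theta)]_4$ and each $[\partial^\alpha\Delta_\nu j(u^\theta)]_4$ by a constant times $2^{-\nu/2}$. Sobolev embedding on $\Theta$ proves (4.5). ∎

### 4.2 The sampling errors

For independent centered variables in a Hilbert space, expanding the fourth power gives $[\sum\xi_i]_4^2\le\sqrt3\sum[\xi_i]_4^2$. Suppose that an average $\overline\Psi^B$ of the form (3.2) has level-$\nu$ summands with $L^4$ norm at most $\alpha2^{-\nu/2}+\beta$. Then

$$[\overline\Psi^B-\mathbb E\overline\Psi^B]_4^2\le C\sum_{\nu=0}^P\frac{\alpha^22^{-\nu}+\beta^2}{M_\nu}\le\frac{C(\alpha^2+N\beta^2)}B.\tag{4.8}$$

**Lemma 4.6.** *For $\theta\in\Theta$ and $N^{3/2}\le B\le N^2$, we have $[\mathrm{SGD}(\theta,B)-u^\theta]_4\le CB^{-1/2}$.*

*Proof.* For $u\in\mathcal F_\theta$, (4.5) and Proposition 4.2(b) with equal grids give
$$[\Delta_\nu G(u)]_4\le C(2^{-\nu/2}+\|u-u^\theta\|).$$
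By (4.8),
$$[\overline G^{B_i}(u)-J_N'(u)]_4\le CB_i^{-1/2}\big(1+\sqrt N\|u-u^\theta\|\big).$$
By (4.3), the Lipschitz bound on $J_N'$ and the choice of $\eta$,
$$\|u-u^\theta-\eta(J_N'(u)-J_N'(u^\theta))\|^2\le(1-\lambda\eta/4)\|u-u^\theta\|^2.$$
The projection is nonexpansive, and $u^\theta=\mathcal P_\theta(u^\theta-\eta J_N'(u^\theta))$. Conditioning on $u^i$, we find that $d_i=[u^i-u^\theta]_4$ satisfies
$$d_{i+1}\le\big(1-\lambda\eta/8+CN^{-1/4}\big)d_i+CB_i^{-1/2}.$$
For $N$ above a constant, the factor in parentheses is at most $q$. Hence
$$d_{i_*}\le q^{i_*}d_0+CB^{-1/2}\sum_{i\ge0}q^{i/2}\le C(N^{-1}+B^{-1/2})\le CB^{-1/2}.$$
For the remaining $N$, the claim follows from the boundedness of $\mathcal B$. ∎

**Lemma 4.7.** *The random variable $\zeta=\operatorname{Lip}(\hat\phi-\phi)$ satisfies $\mathbb E\zeta^2\le CN^{-2}$.*

*Proof.* Let $\rho=\max_{\mathcal N_L}\|\tilde u^\theta-u^\theta\|$. By Lemma 4.6 and (3.4),

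$$\mathbb E\rho^4\le C2^{LD}N^{-3},\qquad N\,\mathbb E\rho^2\le CN^{-7/16}.\tag{4.9}$$

Put $\tilde\phi(\theta)=J_N(\tilde u^\theta)$ on $\mathcal N_L$, and decompose

$$\hat\phi-\phi=(I_L\phi-\phi)+I_L(\tilde\phi-\phi)+\sum_{l=0}^L\chi_l,\qquad \chi_l=(I_l-I_{l-1})(\psi_l-\tilde\phi).$$

By (3.4), (3.6) and Lemma 4.5, the first term has Lipschitz constant at most $C/N$. By (3.5) and (4.4), the second has Lipschitz constant at most $C2^L\rho^2$. The mean square of this bound is at most $C2^{L(D+2)}N^{-3}\le CN^{-2}$.

For the third term, condition on Step 1 and fix $\theta\in\mathcal N_l$. The value $\chi_l(\theta)$ is a centered average of the form (3.2) with $B=K_l$. Before centering, its summands are the values at $\theta$ of
$$(I_l-I_{l-1})\big(\vartheta\mapsto\Delta_\nu j(\tilde u^\vartheta)\big).$$
Each is a combination of at most $2(s+1)^D$ node values with bounded coefficients. By Proposition 4.2(b), replacing $\tilde u^\vartheta$ by $u^\vartheta$ changes it by at most $C\rho$ in the conditional $L^4$ norm. After this replacement, (3.6) and (4.5) bound its norm by $C2^{-l(s+1)}2^{-\nu/2}$. Therefore (4.8) and (4.9) give
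$$\mathbb E\chi_l(\theta)^2\le CK_l^{-1}\big(2^{-2l(s+1)}+N^{-7/16}\big).$$

Since $\chi_l=I_l\chi_l$, we may apply (3.5), bounding the squared maximum over the nodes by the sum of squares. This yields
$$[\operatorname{Lip}\chi_l]_2\le\frac CN\,2^{l(D+3/2)}\big(2^{-l(s+1)}+N^{-7/32}\big).$$
We have $s+1>D+3/2$, and $2^{L(D+3/2)}\le CN^{3/16}$ by (3.4). The sum over $l\le L$ is thus at most $C/N$. ∎

### 4.3 Global convergence of first order

**Theorem 4.8.** *Let Assumptions 1–3 hold, and let $N=r2^P$. Algorithm 1 uses at most $CN^2$ Euler paths and $CN^2\log^2N$ operations. There is a random variable $\delta\ge0$ with $\mathbb E\delta^2\le CN^{-2}$ such that, almost surely,*

$$J(\hat u)\le J(v)+\delta\|\hat u-v\|_1+\delta^2\qquad\text{for all }v\in\mathcal U.\tag{4.10}$$

*Proof. Cost.* The batch parameters in Step 1 sum to at most $C2^{LD}N^{3/2}\log N\le CN^2$. In Step 2 they sum to $\sum_l|\mathcal N_l|K_l\le CN^2$, and in Step 4 to at most $CN^2$. The claimed bounds follow from (3.2). The projections, the assembly of $\hat\phi$ and Step 3 have lower order cost.

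*Controls on the grid.* Put $\delta_0=\zeta+\|\hat u-u^{\hat\theta}\|+h$. Lemma 4.7, together with Lemma 4.6 applied conditionally on $\hat\theta$, gives $\mathbb E\delta_0^2\le Ch^2$.

Let $\theta^\circ$ be a minimizer of $\hat\phi$ within $h^2$ of $\hat\theta$. For every $\theta\in\Theta$, the definition of $\zeta$ gives $\phi(\theta^\circ)\le\phi(\theta)+\zeta\|\theta^\circ-\theta\|_1$. Since $\phi$ is Lipschitz,
$$\phi(\hat\theta)\le\phi(\theta)+\zeta\|\hat\theta-\theta\|_1+C\delta_0^2.$$
Let $v\in\mathcal U^N$ with $\|v\|_\infty\le R$, and take $\theta=\Pi v$. Then $\phi(\theta)\le J_N(v)$ and $\|\hat\theta-\theta\|_1\le\|\hat u-v\|_1$. By (4.4),
$$J_N(\hat u)\le J_N(v)+\zeta\|\hat u-v\|_1+C\delta_0^2.$$
By Proposition 4.1(iii), $J-J_N$ is $Ch$-Lipschitz on $\mathcal B$ for $\|\cdot\|_1$. Hence

$$J(\hat u)\le J(v)+C\delta_0\|\hat u-v\|_1+C\delta_0^2.\tag{4.11}$$

It remains to extend (4.11), with a larger constant, to all $v$.

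*Step controls with $\|v\|_\infty\le R$.* Let $w=\Pi_Nv$ and $w^\tau=w+\tau(v-w)$ for $\tau\in[0,1]$. Assumption 3 and (2.1) give
$$\frac d{d\tau}J(w^\tau)\ge\lambda\tau\|v-w\|^2+\int_0^1\nabla_aH_t(w^\tau;w_t)\cdot(v_t-w_t)\,dt.$$
On each cell, $w$ is constant and $v-w$ has mean zero. By Proposition 4.1(ii), the integral is at least $-Ch\|v-w\|$. Thus
$$J(v)-J(w)\ge\tfrac\lambda2\|v-w\|^2-Ch\|v-w\|\ge-Ch^2.$$
Since $\|\hat u-w\|_1\le\|\hat u-v\|_1$, inequality (4.11) passes from $w$ to $v$.

*Step controls with $\|v\|\le R_0$.* Let $w_t$ be the projection of $v_t$ onto the Euclidean ball of radius $R$, and again put $w^\tau=w+\tau(v-w)$. Then $\|w^\tau\|\le R_0$. For $|a|\ge R$,
$$\nabla_aH_t(w^\tau;a)\cdot a/|a|\ge\lambda R-C_0=1.$$
Where $v_t\ne w_t$, we have $|w^\tau_t|\ge R$, and $v_t-w_t$ is a positive multiple of $w_t^\tau$. Integrating in $\tau$ gives $J(v)\ge J(w)+\|v-w\|_1$. Passing from $w$ to $v$ in (4.11) therefore adds at most $(C\delta_0-1)\|v-w\|_1\le C^2R_0\delta_0^2$.

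*Remaining controls.* If $\|v\|\ge R_0$, apply (4.11) to the zero control and use Young's inequality:
$$J(\hat u)\le J(0)+1+C\delta_0^2\le J(v)+C\delta_0^2.$$
Thus (4.11) holds for all step controls, and by continuity for all $v\in\mathcal U$. Take $\delta$ to be a sufficiently large constant multiple of $\delta_0$. ∎

**Corollary 4.9.** *Under the assumptions of Theorem 4.8,*

$$\mathbb E\big(J(\hat u)-\inf_{\mathcal U}J\big)^2+\mathbb E\|J'(\hat u)\|^2\le CN^{-2}.$$

*Suppose in addition that the set $\mathcal S$ of global minimizers is nonempty, and that $J(u)-\inf J\ge c\operatorname{dist}(u,\mathcal S)^\gamma$ for $u\in\mathcal B$, with $c>0$ and $\gamma\ge2$. Then*

$$\mathbb E\operatorname{dist}(\hat u,\mathcal S)^{2(\gamma-1)}\le CN^{-2},$$

*where the distance is taken in $L^2$ and $C$ also depends on $c$ and $\gamma$.*

*Proof.* The infimum may be restricted to $\|v\|\le R_0$. By (4.10), the gap is at most $C\delta+\delta^2$. It is also bounded by a constant, by Proposition 4.1(v), and hence by $C\delta$.

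Proposition 4.1 and density give
$$J(\hat u+w)\le J(\hat u)+\langle J'(\hat u),w\rangle+C\|w\|^2\qquad(\|w\|_\infty\le1).$$
Take $w=-\tau J'(\hat u)$ with a small constant $\tau>0$. Then (4.10) gives $\frac\tau2\|J'(\hat u)\|^2\le\tau\delta\|J'(\hat u)\|+\delta^2$, so $\|J'(\hat u)\|\le C\delta$.

Finally, $y=\operatorname{dist}(\hat u,\mathcal S)$ is bounded and satisfies $cy^\gamma\le\delta y+\delta^2$. Either $y^{\gamma-1}\le C\delta$ or $y^\gamma\le C\delta^2$. In both cases $y^{2(\gamma-1)}\le C\delta^2$. ∎

**Remark.** The algorithm does not use $c$ or $\gamma$. Given $N=r2^P$ and a budget of $K$ paths, with $K$ above a fixed constant, run it on the finest grid $N_\nu\le N$ that the budget allows. The output lies in $\mathcal U^N$. Under quadratic growth ($\gamma=2$),

$$\mathbb E\operatorname{dist}(\hat u,\mathcal S)^2\le C\,(1/K+1/N^2).\tag{4.12}$$

For a strongly convex $J$ satisfying Assumption 1, this is the bound (1.1) with $N$ times fewer paths.

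## 5 Examples

### 5.1 Uncontrolled diffusion

Under Assumption 1, suppose that $b=b_0(t,x)+b_1(t,x)a$ and $\sigma=\sigma(t,x)$. Suppose also that $f_{aa}\succeq\lambda I$, $f\ge c|a|^2-C$ and $g\ge-C$, with $c>0$. Then $J$ is coercive and $\nabla_a^2H=\mathbb Ef_{aa}\succeq\lambda I$.

Theorem 4.8 therefore applies with no convexity in $x$ and no smallness condition on the horizon or the nonlinearity. This class contains the bilinear Example 2 of [19], whose state-dependent diffusion lies outside the analysis in that paper.

### 5.2 Controlled diffusion with separated wells

Let $d=m=k=1$ and $X_0=0$, and let $\bar a$ be a Lipschitz function of time. Take $A>2\pi^2$, $0<\beta<1/A$ and

$$b=a-\bar a(t),\qquad \sigma=\sqrt{1+\beta\sin^2(a-\bar a(t))},\qquad f=\tfrac12(a-\bar a(t))^2,\qquad g=-A\sqrt e\cos x.$$

The terminal state is Gaussian. With $w=u-\bar a$,

$$J(u)=\tfrac12\|w\|^2-A\cos\Big(\int_0^1w\Big)\exp\Big(-\frac\beta2\int_0^1\sin^2w\Big).$$

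We have $|\mathbb E\,\partial_x^2V_t^u(X_t)|=|\mathbb Eg''(X_1)|\le A$, so $\partial_a^2H\ge1-\beta A>0$. Also, $J(u)-J(\bar a)\ge\frac12\|u-\bar a\|^2$. Thus Assumptions 1–3 and (4.12) hold.

However, $J<0$ at $w\equiv0$ and at $w\equiv2\pi$, while $J>0$ on the hyperplane $\int w=\pi$ that separates them. The sublevel set $\{J<0\}$ is disconnected.

### 5.3 Sharpness of the rate

Algorithm 1 uses the law of $X_0$ only through samples and moment bounds. Among such methods, (4.12) cannot be improved.

**Proposition 5.1.** *Let $d=m=k=1$, $b=a$, $\sigma=1$, $f=\frac12(a-t)^2$, $g=\frac12x^2$ and $X_0\sim\mathcal N(\beta,1)$. Suppose that a method learns about $\beta$ only through $K$ samples of $X_0$ and returns $\hat u\in\mathcal U^N$. Then*

$$\sup_{|\beta|\le1}\mathbb E\|\hat u-u^*\|^2\ge\frac1{64K}+\frac1{12N^2}.$$

*Proof.* The cost $J(u)=\frac12\int(u_t-t)^2dt+\frac12(\beta+\int u)^2+1$ is strongly convex, with minimizer $u^*_t=t-\frac14-\frac\beta2$. Put $\hat\beta=\frac12-2\int\hat u$. By orthogonality,

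$$\|\hat u-u^*\|^2=\|\hat u-\Pi_Nu^*\|^2+\frac1{12N^2}\ge\frac{(\hat\beta-\beta)^2}4+\frac1{12N^2}.$$

For $\beta=\pm1/(2\sqrt K)$, the two laws of the samples have relative entropy $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the two values, therefore, $|\hat\beta-\beta|\ge1/(2\sqrt K)$ with probability at least $1/4$. ∎

## 6 Conclusion and outlook

For smooth, coercive problems with deterministic controls and a uniform Legendre–Clebsch condition, global optimization needs $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ operations. This is the order of the standard multilevel Euler bound [7] for evaluating $J$ at a single control.

The result concerns rates. The algorithm needs bounds on the constants in the assumptions, and its cost constant grows at least exponentially in $D=rk$. We report no numerical experiments and make no claim of practical speed. The proof does not cover feedback controls. Nor does it cover active control constraints, which can destroy the smoothness of $\phi$. A search that adapts to the actual number of nonconvex directions would be a natural next step.

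## 7 Appendix

Write $\psi=O(\epsilon)$ if $\psi$ and each of its $x$-derivatives are bounded by $C\epsilon(1+|x|)^C$, with $C$ depending on the order. For random functions the bound is meant in every $L^p(\Omega)$, $p<\infty$. When a parameter $z$ is present, it includes the $z$-derivatives.

**A linear estimate.** Let $\underline t$ be either $t$ itself or the last grid time not exceeding $t$. Suppose that, from a starting time $\tau$ with $\underline\tau=\tau$,

$$d\chi_t=(\beta_t\chi_{\underline t}+\varphi_t)\,dt+(\tilde\beta_t\chi_{\underline t}+\tilde\varphi_t)\,dW_t,\qquad |\beta_t|+|\tilde\beta_t|\le C(1+|u_t|),\tag{7.1}$$

with adapted coefficients. For $p\ge2$, the Burkholder–Davis–Gundy, Minkowski and Gronwall inequalities give

$$\sup_t[\chi_t]_p^2\le Ce^{C\|u\|^2}\Big([\chi_\tau]_p^2+\int_\tau^1\big([\varphi_t]_p^2+[\tilde\varphi_t]_p^2\big)dt\Big).\tag{7.2}$$

Let $\xi$ be the exact flow for a step control, or the time-continuous Euler flow:
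$$d\xi_t=b(\underline t,\xi_{\underline t},u_t)\,dt+\sigma(\underline t,\xi_{\underline t},u_t)\,dW_t,\qquad \xi_\tau=x.$$
It is smooth in $x$, and its derivatives solve the differentiated equations; see [13] for the exact flow.

By the mean value theorem, $\xi$ satisfies (7.1) with forcing terms $b(\underline t,0,u_t)$ and $\sigma(\underline t,0,u_t)$. Each derivative of $\xi$ satisfies (7.1) with $\beta=b_x$ and $\tilde\beta=\sigma_x$. Its forcing terms are sums of products of one derivative of $b$ or $\sigma$, lower order derivatives of $\xi$, and $z$-derivatives of $u_t$.

Induction, Hölder's inequality and (7.2) give $\xi_t=O(1)$ for the families in Proposition 4.2. If there is no parameter, only $x$-derivatives of the coefficients occur. By Assumption 1(ii), a bound on $\|u\|$ then suffices.

**Proof of Proposition 4.2.** The flow bound gives $S_n=O(1)$. The random function $S_n$ is independent of $(X_0,\Delta W_0,\dots,\Delta W_{n-1})$. We may therefore substitute $X_n$ into its derivatives and retain the moment bounds. The chain rule and (3.1) prove (a).

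For (b), let $\xi$ start at a time $\tau$ of the $N$-grid. Let $\xi'$ be the Euler flow for $v$, started from the same $x$ at the first $N'$-grid time $\tau'\ge\tau$. Increments of either flow over a time at most $2h$ are $O(h^{1/2})$.

On $[\tau',1]$, the difference $\partial^\alpha_{(x,z)}(\xi-\xi')$ satisfies (7.1), with initial value $O(\epsilon)$. Its forcing terms have three sources:

- differences of lower order derivatives, which are $O(\epsilon)$ by induction;
- differences of the controls, which contribute $O\big(\sum_{|\beta|\le|\alpha|}|\partial_z^\beta(u_t-v_t)|\big)$ at this order;
- when $N'\ne N$, different freezing times, which contribute $O(h^{1/2})$ by the increment bound and Assumption 1(i).

Thus (7.2) gives $\xi-\xi'=O(\epsilon)$. Inserting the flows into the costs gives $S_\tau-S'_{\tau'}=O(\epsilon)$, where the cost-to-go functions are now indexed by time. Taking $\tau=0$ proves the bound for $j$.

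For $G$, fix $t$, and let $\tau\le\tau'$ be the right endpoints of its cells in the two grids. For $i=1,2$, write
$$\nabla^iS_\tau(X_\tau)-\nabla^iS'_{\tau'}(X'_{\tau'})=\nabla^i(S_\tau-S'_{\tau'})(X_\tau)+\big(\nabla^iS'_{\tau'}(X_\tau)-\nabla^iS'_{\tau'}(X'_{\tau'})\big).$$
In each term the random function is independent of the points where it is evaluated. Both terms therefore have $L^p$ norm at most $C\epsilon$. By (3.1),
$$[G_N(u)_t-G_{N'}(v)_t]_p\le C(\epsilon+|u_t-v_t|).$$
Minkowski's inequality completes the proof. ∎

**Proof of Proposition 4.1.** Let $Q^u_{t,t'}$ be the transition operators of the exact flow. Write $\mu_t^u\psi=\mathbb E\psi(X^u_t)$ and $\mathcal K_t^a\psi=f(t,\cdot,a)+\mathcal L_t^a\psi$.

*Part (v).* If $\|u\|\le\varrho$ and $\psi=O(\epsilon)$, the flow bound gives $Q^u_{t,t'}\psi=O(\epsilon)$ and $|\mu_t^u\psi|\le C\epsilon$. Since $f(t,\cdot,u_t)=O(1+|u_t|^2)$, we obtain $V^u_t=O(1)$. This proves the two bounds.

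For continuity, let $v^i\to v$ in $\mathcal U$. Every subsequence has a further subsequence that converges almost everywhere and is dominated in $L^2$. The difference $X^{v^i}-X^v$ satisfies (7.1) with forcing $b(t,X^v,v^i)-b(t,X^v,v)$ and its analogue for $\sigma$. By (7.2) and dominated convergence, it tends to zero in every $L^p(\Omega)$, uniformly in $t$. Assumption 1 then gives $J(v^i)\to J(v)$.

From now on, controls and control values are bounded by $\varrho$, and $\psi=O(\epsilon)$.

*Part (ii).* Dynkin's formula gives

$$Q^u_{t,t'}\psi-\psi=\int_t^{t'}Q^u_{t,\tau}\mathcal L_\tau^{u_\tau}\psi\,d\tau=O(\epsilon|t'-t|).\tag{7.3}$$

Hence $V^u_t-V^u_{t'}=O(|t-t'|)$ and $|(\mu^u_t-\mu^u_{t'})\psi|\le C\epsilon|t-t'|$. Apply these bounds and Assumption 1(i) to the $a$-derivatives of $H_t(u;a)=\mu_t^u\mathcal K_t^aV_t^u$.

*Part (i).* Away from the jumps of $u$, we have $\partial_tV^u_t+\mathcal K_t^{u_t}V^u_t=0$. Itô's formula along the flow for $v$ gives

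$$V_t^v-V_t^u=\int_t^1Q^v_{t,\tau}\big(\mathcal K_\tau^{v_\tau}V^u_\tau-\mathcal K_\tau^{u_\tau}V^u_\tau\big)d\tau=O(\|u-v\|_1).\tag{7.4}$$

The same identity with $f=0$ and terminal function $\psi$ at time $t$ gives $|(\mu^v_t-\mu^u_t)\psi|\le C\epsilon\|u-v\|_1$. Averaging (7.4) at time zero yields
$$J(v)-J(u)=\int_0^1\mu^v_t\big(\mathcal K_t^{v_t}V_t^u-\mathcal K_t^{u_t}V_t^u\big)dt.$$
The function in parentheses is $O(|u_t-v_t|)$. Replacing $\mu^v$ by $\mu^u$ proves (i).

*Part (iii).* We use the telescoping argument of Talay and Tubaro [20]. With $b,\sigma$ frozen at $(t_n,x,a)$,

$$\mathcal L_n^{N,a}\psi(x)=\frac1h\int_0^h\mathbb E\big[\big(b\cdot\nabla\psi+\tfrac12\sigma\sigma^\top:\nabla^2\psi\big)(x+\tau b+\sigma W_\tau)\big]d\tau.$$

Differentiating this formula, and applying it again to $\nabla\psi$ and $\nabla^2\psi$, gives for every $i$

$$\partial_a^i\mathcal L_n^{N,a}\psi=O(\epsilon),\qquad \partial_a^i(\mathcal L_n^{N,a}-\mathcal L^a_{t_n})\psi=O(h\epsilon).\tag{7.5}$$

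By (7.3), applied twice, and (7.5),
$$Q^u_{t_n,t_{n+1}}\psi-(I+h\mathcal L_n^{N,u_n})\psi=O(h^2\epsilon).$$
The exact and discrete running costs over one cell likewise differ by $O(h^2)$. By the flow bound, the multistep Euler transition operators preserve these orders uniformly in $N$. Summing the local errors gives
$$V_n^{N,u}-V^u_{t_n}=O(h),\qquad |(\mu_n^{N,u}-\mu^u_{t_n})\psi|\le Ch\epsilon,$$
where $\mu_n^{N,u}$ is the law of $X_n$. Together with (7.5) and the time regularity in (ii), this proves (iii).

*Part (iv).* Drop the superscript $N$ and put $\mathcal K_n^a\psi=f(t_n,\cdot,a)+\mathcal L_n^a\psi$. The recursions

$$V_n^u=V^u_{n+1}+h\mathcal K_n^{u_n}V^u_{n+1},\qquad \mu^u_{n+1}=\mu^u_n(I+h\mathcal L_n^{u_n})$$

give the analogue of (7.4) with a sum in place of the integral. Consequently

$$V_n^u-V_n^v=O(\|u-v\|_1),\qquad |(\mu_n^u-\mu_n^v)\psi|\le C\epsilon\|u-v\|_1.\tag{7.6}$$

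Since $H_n(u;a)=\mu_n^u\mathcal K_n^aV^u_{n+1}$, the first bound in (iv) follows. The same recursions give the exact identity

$$\frac{H_{n+1}(u;a)-H_n(u;a)}h=\mu_n^u\Big(\mathcal L_n^{u_n}\mathcal K_{n+1}^aV^u_{n+2}+\frac{\mathcal K_{n+1}^a-\mathcal K_n^a}hV^u_{n+2}-\mathcal L_n^a\mathcal K_{n+1}^{u_{n+1}}V^u_{n+2}\Big).$$

By (7.5) and Assumption 1(i), $h^{-1}\partial_a(\mathcal L_{n+1}^a-\mathcal L_n^a)\psi=O(\epsilon)$, and the corresponding difference quotient of $f_a$ is $O(1)$.

Differentiate the identity in $a$. Then replace $\mu_n^u$, $V_{n+2}^u$, $u_n$ and $u_{n+1}$, one at a time, by their counterparts for $v$. By (7.6), the first two replacements change the right side by at most $C\|u-v\|_1$. By (7.5), the last two change it by at most $C|u_n-v_n|$ and $C|u_{n+1}-v_{n+1}|$. This proves the second bound. ∎
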